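# THE LIMITS OF ROLLOUT FILTERING WITH RECOMPUTED ADVANTAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rollout filtering keeps $k$ of $n$ responses and often recomputes their advantages before the policy update. Exact joint-error selection returns the subset whose gradient is closest to the full-group gradient, so its error limits every selection criterion. We determine its worst-case squared relative error up to absolute constants for all $2\le k<n$. The worst case ranges over rewards in $[0,1]$ and score gradients of any dimension with norms at most $G$ times the reference norm. The lower bounds require $G$ above an absolute constant and an advantage stabilizer of at most $1/n$. For fixed $G$ and $k\le n/2$, the error has order $1/k+k/n$. Within this range the best budget has order $\sqrt n$, and much larger budgets are worse. At a fixed retention ratio $\rho$, with $1\ll G\ll\sqrt n$, the error converges to exactly $(1-\sqrt\rho)^2$. This floor is absent for binary rewards and for fixed advantages. For every reward vector, a randomized selector that sees no gradients attains the same worst-case error as exact joint selection.

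## 1 INTRODUCTION

Group-based reinforcement learning with verifiable rewards weights each response by its standardized reward (Shao et al., 2024). Filtering methods such as PODS reduce the update cost by keeping a subset of the responses and standardizing again within it (Xu et al., 2026). The retained gradient can then differ from the full-group gradient in both direction and scale.

*Rethinking Surrogate Criteria for RLVR Rollout Filtering* (Anonymous, 2027) audits this difference. It proposes joint matching of direction and scale, and measures selectors against an oracle that minimizes reconstruction error over all subsets. Its Theorem 3 gives the minimax error of reward-only selection for balanced binary rewards at $k=n/2$. For a fixed score bound, that error decays as $1/n$, and the oracle has zero error on the hard instances. The oracle's own worst-case error is left undetermined, as is the effect of graded rewards such as the fraction of tests passed.

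Our question is: *how accurately can any subset reproduce the full-group gradient once its advantages are recomputed?* Ordinary sampling suggests an error of order $1/k-1/n$. We show that recomputation adds a second term, which grows with the budget over a wide range.

There are three contributions. All concern arbitrary rewards and scores bounded relative to the reference. The lower bounds assume a large enough score bound and a stabilizer of at most $1/n$.

- **We determine the oracle's worst-case error at every budget.** The upper and lower bounds match up to absolute constants. For a fixed score bound and $k\le n/2$, the order is $1/k+k/n$ (Theorem 2).
- **We find the exact error floor.** At retention ratio $\rho$, with a score bound that diverges more slowly than $\sqrt n$, the worst-case error tends to $(1-\sqrt\rho)^2$. One outlying reward and one trainable parameter suffice (Theorem 3).
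- **We show that gradient access does not improve the worst case.** In unrestricted dimension, the oracle and the best reward-only selector have equal worst-case error for each reward vector (Proposition 1).

## 2 RELATED WORK

**Rollout filtering.** The closest work is Anonymous (2027), whose model and error measure we adopt. Its lower bounds concern selectors with a restricted objective or restricted information, whereas ours hold for all subsets at once. Feng et al. (2026) observe that halving each binary reward class preserves recomputed advantages up to rounding. We show that no selection rule extends this to arbitrary graded rewards.

**Effects of group normalization.** Zhou et al. (2026) analyze the GRPO gradient as a U-statistic, and Yang et al. (2026) study the bias of group-relative advantages. Niu et al. (2026) discuss how an outlying score distorts group statistics. Zhai and Wang (2026) describe how zero-advantage responses dilute a gradient. Our lower bounds use outliers and one of our upper bounds uses dilution, in both cases to bound the best subset of a realized group.

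**Subset approximation and rounding.** When each response contributes a fixed vector, Maurey's sampling argument gives squared error $O(1/k)$ (Pisier, 1981). Discrepancy methods refine this rate in bounded dimension (Reis and Rothvoss, 2022). Recomputed contributions depend on the subset, and our results show that the $O(1/k)$ guarantee then fails. Our rounding lemma is a standard form of the methods of Beck and Fiala (1981) and Deville and Tillé (2004). We also use an inequality of Feige (2006).

## 3 PRELIMINARY STUDY: A LARGER BUDGET CAN LOSE THE GRADIENT

Let $n$ be odd and large, and ignore the stabilizer. After an affine change of reward units, give one response reward $2\sqrt n$ and scalar score $0$. Split the others evenly between rewards $+1$ and $-1$, with score equal to reward. The full-group gradient tends to $1/\sqrt5\approx0.447$.

Suppose a subset of size $\rho n$ has mean score $t$. Up to $o(1)$, its gradient is
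$$
\frac{1-t^2}{\sqrt{1-t^2+4/\rho}}\quad\text{with the outlier},\qquad \sqrt{1-t^2}\quad\text{without it}.
$$
At $\rho=1/2$, we can drop the outlier and take $t^2\to4/5$, which recovers the reference. At $\rho=3/4$, every subset has $|t|\le1/3+o(1)$. The gradient is then below $0.40$ with the outlier and above $0.94$ without it.

> **An outlier cannot be kept fractionally.** Keeping it inflates the reward variance, and dropping it deflates the variance. Correcting the scale requires an unrepresentative subset, and a large budget leaves little room for one.

## 4 METHOD

### 4.1 GROUPS AND SUBSET GRADIENTS

A group $F=\{1,\dots,n\}$ has rewards $q\in[0,1]^n$ and score gradients $Z=[z_1,\dots,z_n]\in\mathbb R^{d\times n}$. Let $\mu_U$ and $\sigma_U$ be the mean and population standard deviation of the rewards in $U\subseteq F$. With stabilizer $\varepsilon>0$, define
$$
(w_U)_i=\frac{\mathbf 1\{i\in U\}}{|U|}\cdot\frac{q_i-\mu_U}{\sigma_U+\varepsilon},\qquad g_U=Zw_U,\qquad R(S)=\frac{\|g_S-g_F\|^2}{\|g_F\|^2}.
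$$
Retained subsets $S$ have size $k$, where $2\le k<n$. We write
$$
\rho=\frac kn,\qquad \beta^2=\frac1k-\frac1n,\qquad a_{\max}=\max_i\frac{|q_i-\mu_F|}{\sigma_F+\varepsilon}.
$$

Every such group is realizable, by a variant of the softmax construction of Anonymous (2027). Take $2n$ one-token responses with logits $\pm\theta^{\mathsf T}z_i$. At $\theta=0$ their scores are $\pm z_i$, and the prescribed group has positive probability.

### 4.2 WORST-CASE ERROR OF THE BEST SUBSET

Call $Z$ *admissible* if $g_F\ne0$ and $\max_i\|z_i\|\le G\|g_F\|$. The dimension $d$ is unrestricted. Define
$$
V(q)=\sup_{Z\text{ admissible}}\ \min_{|S|=k}R(S),\qquad W(n,k,G)=\sup_{q\in[0,1]^n}V(q),
$$
with $V(q)=0$ if no $Z$ is admissible. A lower bound on $W$ applies to every selector, whatever its information or running time.

### 4.3 EQUIVALENCE WITH REWARD-ONLY SELECTION

**Proposition 1** (Gradient access does not change the worst case)**.** *For every $q$ that has admissible scores,*
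$$
V(q)=\min_Q\ \sup_{Z\text{ admissible}}\ \mathbb E_{S\sim Q}R(S),
$$
*where $Q$ ranges over distributions on size-$k$ subsets that do not depend on $Z$.*

*Proof.* Scale $Z$ so that $\|g_F\|=1$. The matrices $K=Z^{\mathsf T}Z$ then fill the compact convex set $\{K\succeq0:K_{ii}\le G^2,\ w_F^{\mathsf T}Kw_F=1\}$. The payoff $\sum_SQ(S)(w_S-w_F)^{\mathsf T}K(w_S-w_F)$ is bilinear in $(Q,K)$, so the minimax theorem applies. □

For balanced binary rewards with $4\mid n$, $k=n/2$ and $G\ge1+2\varepsilon$, Anonymous (2027, Theorem 3) evaluates the right side as $\min\{1,(G^2(1+2\varepsilon)^{-2}-1)/(n-2)\}$. This is therefore also the oracle's worst case. Conversely, every upper bound on $V$ or $W$ below is achieved in expectation by some reward-only selector.

## 5 RESULTS

### 5.1 Q1: How does the best achievable error depend on the budget?

**Theorem 2** (Worst-case error at every budget)**.** *There are absolute constants $C$ and $G_0$ such that, for $2\le k<n$, $G\ge G_0$ and $0<\varepsilon\le1/n$,*
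$$
C^{-1}\Phi\le W(n,k,G)\le C\Phi,\qquad \Phi=G^2\beta^2+(1-\rho)^2\min\{1,G^2\rho\}.
$$
*The upper bound holds for every $\varepsilon>0$.*

For fixed $G\ge G_0$, the theorem gives three regimes.

| Budget | Order of $W$ |
|---|---|
| $2\le k\le\sqrt n$ | $1/k$ |
| $\sqrt n\le k\le n/2$ | $k/n$ |
| $n/2\le k<n$ | $(1-k/n)^2$ |

Keeping about $\sqrt n$ responses gives worst-case error of order $n^{-1/2}$. A budget above $n/2$ matches this order only if it discards $O(n^{3/4})$ responses.

**Proof sketch.** For the $k/n$ lower bound, we join the two reward classes of Section 3 by a thin bridge of intermediate levels. A subset with the correct scale must drop the outlier and concentrate its rewards. If it concentrates near either class, part of the bridge receives no weight or the wrong sign. If it concentrates on the bridge, it overweights several levels. Both choices cost order $k/n$ (Appendix A.6).

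For the matching upper bound, we find a narrow, well-populated reward interval. We move the subset mean toward it and adjust inclusion probabilities to preserve the weighted sum of scores. Responses from that interval then fill unused slots at almost zero advantage. A fixed-point argument sets the scale, and dependent rounding produces a subset (Appendix A.3).

### 5.2 Q2: How much error remains at a fixed retention ratio?

**Theorem 3** (Exact error floor)**.** *For every reward vector, $G\ge1$ and $\varepsilon>0$,*
$$
\sqrt{V(q)}\le\min\Big\{1-\sqrt\rho,\ \frac{a_{\max}}{\sqrt k}\Big\}+15G\beta. \tag{1}
$$
*If $n\to\infty$ with $k/n\to\rho_0\in(0,1)$, $G\to\infty$, $G^2/n\to0$ and $0<\varepsilon\le1/n$, then*
$$
W(n,k,G)\to(1-\sqrt{\rho_0})^2 .
$$
*Groups with $d=1$ attain this limit.*

At half retention, the ratio used by Anonymous (2027), the limit is $3/2-\sqrt2\approx0.086$. The corresponding error norm is about 29% of the reference norm.

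**Proof sketch.** Balanced rounding approximately preserves the reward–score covariance and inflates the standard deviation by a factor of at most about $\rho^{-1/2}$. A dominant outlier forces this inflation whenever it is kept. Spreading the other rewards slightly makes the gradient far too large whenever it is dropped (Appendices A.2 and A.5).

### 5.3 Q3: What removes the floor?

**Fixed advantages.** If the subset keeps its full-group advantages, uniform sampling gives $\mathbb ER\le G^2\beta^2n/(n-1)$ by the finite-population variance formula. The second term of $\Phi$ is thus the cost of recomputation.

**Binary rewards.** Suppose the minority class has frequency $p$, and let $\bar a$ be the mean absolute advantage. Then
$$
a_{\max}\bar a=\frac{2p(1-p)^2}{(\sigma_F+\varepsilon)^2}\le2 .
$$
Admissibility forces $\bar a\ge1/G$, so $a_{\max}\le2G$. Inequality (1) gives $V(q)\le289G^2/k$ for every class balance and budget.

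**A larger stabilizer.** Since $a_{\max}\le1/\varepsilon$, the first term of (1) tends to zero when $\varepsilon\sqrt k\to\infty$. The lower bounds therefore need some restriction on $\varepsilon$. The condition in Theorem 2 covers the audit's value $\varepsilon=10^{-6}$ for all $n\le10^6$.

## 6 CONCLUSION

With graded rewards and a small stabilizer, recomputing advantages creates a worst-case error that no selection criterion removes. We have determined its order at every budget and its exact limit at a fixed retention ratio. Keeping the full-group advantages eliminates it.

The results are worst-case statements at a fixed policy and do not address training outcomes. The constants are not optimized and give no useful numerical bound at $n=16$. We also do not claim that the minimax reward-only selector is efficiently computable.

## REFERENCES

Anonymous. Rethinking surrogate criteria for RLVR rollout filtering. Submission to ICLR, 2027.

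J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91:893–912, 2004.

U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35:964–984, 2006.

J. Feng, J. Huang, Y. Liu, T. Mo, and W. Li. Rubrics as selectors: Quality-aware trajectory downsampling for reinforcement learning with verifiable rewards. arXiv:2612.44752, 2026.

W. Niu et al. From absolute to relative: Rethinking reward shaping in group-based reinforcement learning. arXiv:2601.23058, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

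Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

Y. E. Xu, Y. Savani, F. Fang, and J. Z. Kolter. Not all rollouts are useful: Down-sampling rollouts in LLM reinforcement learning. *Transactions on Machine Learning Research*, 2026.

F. Yang et al. Your group-relative advantage is biased. arXiv:2601.08521, 2026.

Z. Zhai and X. Wang. Selective rollout: Mid-trajectory termination for multi-sample agent RL. arXiv:2605.05802, 2026.

H. Zhou et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

# APPENDIX

## A PROOFS

### A.1 CONVENTIONS AND ROUNDING

Bars, $\operatorname{sd}_U$ and $\operatorname{Cov}_U$ denote population moments over $U$. If $q_i=q_0+tx_i$ with $t>0$, then
$$
g_U=\frac{\operatorname{Cov}_U(x,z)}{\operatorname{sd}_U(x)+e},\qquad e=\varepsilon/t .
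$$
We have $\|w_U\|_2^2\le1/|U|$. Hence $\|w_U\|_1\le1$ and $\|g_U\|\le\max_i\|z_i\|$.

In A.2 and A.3, the $x_i$ are the full-group advantages and $\|z_i\|\le1$. Thus $\sum_ix_i=0$ and $\operatorname{sd}_F(x)=1-e$. To track the subset mean along with the gradient, put
$$
\tilde z_i=(z_i,1),\qquad \tilde g=(g_F,0)=\frac1n\sum_ix_i\tilde z_i .
$$

**Lemma 4** (Balanced rounding)**.** *Let $p\in[0,1]^N$ have an integer sum, and let $y\in\mathbb R^N$. There is a random $p'\in[0,1]^N$ with $\mathbb Ep'=p$, $\sum p_i'=\sum p_i$ and $\sum p_i'y_i=\sum p_iy_i$. It is either integral or has exactly two fractional coordinates, which sum to one. For any vectors $u_i$,*
$$
\mathbb E\Big\|\sum_i(p_i'-p_i)u_i\Big\|^2\le3\sum_ip_i(1-p_i)\|u_i\|^2 .
$$

*Proof.* While at least three coordinates are fractional, choose a nonzero direction on three of them that preserves both sums. Move to one of the two endpoints of the feasible segment, with probabilities that give the step mean zero. Each step makes another coordinate integral, so the process ends. The integer sum gives the stated final form.

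The steps $\Delta_t$ are martingale differences with at most three nonzero entries. By orthogonality and Cauchy–Schwarz, the left side is at most
$$
3\sum_{t,i}\mathbb E\Delta_{t,i}^2\|u_i\|^2=3\sum_i\operatorname{Var}(p_i')\|u_i\|^2 .
$$
Finally, $\operatorname{Var}(p_i')\le p_i(1-p_i)$. □

### A.2 PROOF OF INEQUALITY (1)

Scale an admissible $Z$ so that $\max_i\|z_i\|=1$. Then $\|g_F\|\ge1/G$.

Apply Lemma 4 with $p_i=\rho$ and $y_i=x_i^2$. If two fractional coordinates $j,l$ remain, with $|x_j|\ge|x_l|$, round $j$ up and $l$ down. Call the resulting subset $S$, and put $\tau^2=k^{-1}\sum_Sx_i^2$. The final rounding raises this second moment from $(1-e)^2$ by an amount in $[0,a_{\max}^2/k]$. Also $k\tau^2\le n(1-e)^2$. Therefore
$$
1\le\tau+e\le\min\{\rho^{-1/2},\ 1+a_{\max}/\sqrt k\}. \tag{A.1}
$$

Define
$$
\zeta=(\zeta_1,\zeta_2)=\frac{k^{-1}\sum_Sx_i\tilde z_i-\tilde g}{\tau+e}\in\mathbb R^d\times\mathbb R .
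$$
By Lemma 4, the passage from $p$ to $p'$ contributes at most $\sqrt6\,\beta$ to the root mean square of $\|\zeta\|$.

The final rounding contributes a vector of norm at most $2\sqrt2\,\omega$. Here $\omega=(1-p_j')|x_j|/(k(\tau+e))$, and $\omega=0$ if $p'$ is integral. Since $j\in S$, we have $\omega^2\le1/k$. We also have
$$
\mathbb E\omega^2\le k^{-2}\sum_i\mathbb E(1-p_i')x_i^2\le\frac{1-\rho}{\rho k}.
$$
Use the first bound for $\rho\le1/2$ and the second otherwise. This gives $\mathbb E\omega^2\le2\beta^2$, so some outcome has $\|\zeta\|\le(\sqrt6+4)\beta$.

For that outcome, $\bar x_S=(\tau+e)\zeta_2$ and
$$
\frac{\operatorname{Cov}_S(x,z)}{\tau+e}=\frac{g_F}{\tau+e}+\zeta_1-\zeta_2\bar z_S .
$$
The left side differs from $g_S$ by $g_S(\tau-\operatorname{sd}_S(x))/(\tau+e)$. This has norm at most $|\zeta_2|$, because $0\le\tau-\operatorname{sd}_S(x)\le|\bar x_S|$. Hence
$$
\Big\|g_S-\frac{g_F}{\tau+e}\Big\|\le\|\zeta_1\|+2|\zeta_2|\le\sqrt5(\sqrt6+4)\beta\le15\beta .
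$$
Divide by $\|g_F\|$ and apply (A.1). □

### A.3 RECONSTRUCTION AT SMALL RETENTION RATIOS

**Proposition 5.** *For every $\varepsilon>0$ and every group with $\|z_i\|\le1$, some size-$k$ subset satisfies $\|g_S-g_F\|\le C\eta$, where $\eta=k^{-1/2}+\rho^{1/2}$ and $C$ is absolute.*

We use the following result of Feige (2006, Theorem 1). If $X$ is a finite sum of independent nonnegative variables, each with mean at most one, then $\mathbb P(X<\mathbb EX+1)\ge1/13$.

*Proof.* Let $\lambda_0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $\lambda_0$. Since $\|g_S-g_F\|\le2$, we may assume $\eta\le\lambda_0$. Since $\varepsilon>0$, all gradients are continuous in $q$, so we may also assume that every $x_i$ is nonzero.

Order the responses so that $|x_1|\ge\dots\ge|x_n|$. Put
$$
r=\lceil2n/k\rceil\le3n/k,\qquad b=|x_r|,\qquad v=\frac1n\sum_{i>r}x_i^2,\qquad \lambda=\frac\eta{\sqrt v}.
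$$
The ordering and Cauchy–Schwarz give
$$
\frac{2b^2}k+v\le(1-e)^2,\qquad \frac1n\sum_{i\le r}|x_i|\le2\eta,\qquad \|g_F\|\le\sqrt v+2\eta. \tag{A.2}
$$

**Step 1: A small reference.** Suppose $\lambda>\lambda_0$. Then $\|g_F\|\le(2+1/\lambda_0)\eta$, and it suffices to find $S$ with $\|w_S\|_1\le7\eta$.

Let $j=\lceil k\eta^2\rceil$, so $\eta^2\le j/k\le2\eta^2$. Let $D$ be the difference between the $j$th largest and $j$th smallest values of $x$. The middle $n-2j$ values contain at least $1/(2\rho)$ disjoint runs of $k-2j$ consecutive values. One run therefore has width at most $2\rho D$. Let $S$ consist of this run and the $2j$ extremes. Pairing high and low extremes gives $\operatorname{sd}_S(x)^2\ge\eta^2D^2/2$.

The extremes have total absolute weight at most $\sqrt{2j/k}\le2\eta$. All weights sum to zero, so the sum of the run's weights has absolute value at most $2\eta$. Those weights differ from one another by at most $2\sqrt2\rho/(k\eta)\le3\eta/k$, and they are equal if $D=0$. Their total absolute weight is thus at most $5\eta$, as required.

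From now on, assume $\lambda\le\lambda_0$. Note that $\eta\le\lambda$ and $(kv)^{-1/2}\le\lambda$.

**Step 2: A narrow interval for padding.** Set
$$
H=\sqrt v\,(kv)^{1/4}\ge4\sqrt v,\qquad \delta=\eta v,\qquad L=2k\lceil2\sqrt v/\delta\rceil\le8\lambda n .
$$
Divide the indices $i>r$ into the heavy set $\mathcal H$, where $|x_i|>H$, and the light set $\mathcal L$. Then
$$
|\mathcal H|\le\lambda n,\qquad \frac1n\sum_{\mathcal H}|x_i|\le\frac vH\le\sqrt{\lambda v}. \tag{A.3}
$$

Let $P_\pm=\{i>r:0<\pm x_i\le2\sqrt v\}\subseteq\mathcal L$. Fewer than $n/4$ indices $i>r$ lie outside $P_+\cup P_-$. Form $\mathcal C$ by taking from each of $P_\pm$ the $\min\{L,|P_\pm|\}$ members closest to zero. Put $\mathcal A=\mathcal L\setminus\mathcal C$.

Replacing $(x,z)$ by $(-x,-z)$ changes no gradient, so assume
$$
\sum_{\mathcal A}1/x_i\ge0. \tag{A.4}
$$
This forces $|P_+|>L$. Otherwise, (A.4) would have fewer than $n/4$ positive terms, each below $1/(2\sqrt v)$. It would also have at least $3n/4-r-2L>n/4$ terms that are at most $-1/(2\sqrt v)$, a contradiction.

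By pigeonhole, $\mathcal C\cap P_+$ contains a set $\mathcal B$ of $2k$ indices with values in $[y_0,y_0+\delta]$, where $y_0=\min_{\mathcal B}x_i$. Put $c_0=\max\{y_0-\delta,0\}\le2\sqrt v$. Every positive value in $\mathcal A$ is at least $y_0$. Hence
$$
|x_i-c_0|\le2\delta\quad(i\in\mathcal B),\qquad 0<\frac{x_i}{x_i-c}\le1+\frac{2\sqrt v}\delta\quad(i\in\mathcal A,\ 0\le c\le c_0). \tag{A.5}
$$

**Step 3: A path of fractional subsets.** On $[0,c_0]$, define
$$
N(c)=1+\frac1n\sum_{\mathcal A}\frac c{x_i-c}.
$$
We have $N'(0)\ge0$ by (A.4), and $N''(c)=\frac2n\sum_{\mathcal A}x_i/(x_i-c)^3>0$ by (A.5). Thus $N$ is strictly increasing. For $0<s\le1$, define continuous functions $c(s)\in[0,c_0]$ and $m(s)\in[0,1]$ by
$$
N(c(s))=\min\{1/s,N(c_0)\},\qquad m(s)=1-sN(c(s)).
$$
Then $c(1)=m(1)=0$, and $m(s)>0$ only when $c(s)=c_0$.

With independent uniform variables $U_i\in[0,1]$, put
$$
p_i(s)=\begin{cases}0,&i<r,\\ 1,&i=r,\\ \mathbf 1\{U_i\le s\rho\},&i\in\mathcal H,\\ s\rho\,x_i/(x_i-c(s)),&i\in\mathcal A,\\ s\rho+\tfrac12m(s)\mathbf 1\{i\in\mathcal B\},&i\in\mathcal C.\end{cases}
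$$
The coordinates in $\mathcal A$ are at most $\eta^2+2\lambda$ by (A.5), so all light coordinates lie in $[0,2/3]$. Their sum is
$$
s\rho|\mathcal L|+sk\big(N(c(s))-1\big)+km(s)=k-s\rho(r+|\mathcal H|)=k(1-O(\lambda)). \tag{A.6}
$$
Define $\tau(s)^2=k^{-1}\sum_ip_i(s)(x_i-c(s))^2$ and $s_1=v/1000$.

**Step 4: Fixing the heavy responses.** We show that the following statements hold together with positive probability, for an absolute constant $C_1$.

(a) $\sum_{\mathcal H}p_i(1)x_i^2\le\rho\sum_{\mathcal H}x_i^2+b^2$.

(b) If $\sum_{\mathcal H}x_i^2\ge nv/2$, then $b^2+Y\ge4ks_1^2$, where $Y=\sum_{\mathcal H}p_i(s_1)x_i^2$.

(c) With $u_i=(x_i\tilde z_i,H)$, every $s\in[s_1,1]$ satisfies
$$
\Big\|\sum_{\mathcal H}\Big(\frac{p_i(s)}{sk}-\frac1n\Big)u_i\Big\|\le\frac{C_1}{\sqrt k}.
$$

Feige's inequality, applied to the variables $p_i(1)x_i^2/b^2$, gives (a) with probability at least $1/13$.

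For (b), we may assume its premise and that $b^2<4ks_1^2$. Then $\mathbb EY\ge500ks_1^2$ and $\operatorname{Var}Y\le b^2\mathbb EY$. Chebyshev's inequality gives $\mathbb P(Y<\mathbb EY/2)\le4b^2/\mathbb EY\le0.032$.

The sum in (c) is a mean-zero martingale as $s$ decreases, and $\|u_i\|^2\le3x_i^2$. Doob's inequality bounds the expected supremum of its squared norm by
$$
\frac{4\sum_{\mathcal H}\|u_i\|^2}{n^2s_1\rho}\le\frac{12000}k .
$$
For a suitable $C_1$, statement (c) therefore fails with probability at most $0.01$.

Since $1/13>0.042$, we can fix an outcome satisfying all three statements. The last coordinate of (c), together with (A.3), bounds the heavy count:
$$
T(s):=\sum_{\mathcal H}p_i(s)=O(\lambda sk). \tag{A.7}
$$

**Step 5: Setting the scale.** We first show that $\tau(s)\ge s_1$ on $[s_1,1]$.

Suppose $\sum_{\mathcal H}x_i^2\ge nv/2$. Then $|x_i|>H\ge2c(s)$ on $\mathcal H\cup\{r\}$. Statement (b) gives $k\tau(s)^2\ge(b^2+Y)/4\ge ks_1^2$.

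Otherwise, $\sum_{\mathcal A}x_i^2\ge nv/2-8Lv$. Because $\sum_ix_i=0$, the bounds (A.2), (A.3) and $|\mathcal C|\le2L$ give $|\sum_{\mathcal A}x_i|=O(n\sqrt{\lambda v})$. Therefore
$$
\tau(s)^2\ge\frac sn\sum_{\mathcal A}x_i(x_i-c(s))\ge sv\big(\tfrac12-O(\sqrt\lambda)\big)\ge s_1^2 .
$$

It follows that $f(s)=\tau(s)+e-s$ is positive at $s_1$. By (a) and (A.2), $\tau(1)^2\le2b^2/k+v\le(1-e)^2$, so $f(1)\le0$. The function $f$ is right-continuous and is continuous apart from finitely many upward jumps. It therefore vanishes at $\inf\{s\in[s_1,1]:f(s)\le0\}$. Fix this $s$ and drop it from the notation. We have
$$
\tau+e=s,\qquad v/1000\le\tau\le s. \tag{A.8}
$$

**Step 6: The weighted score sum.** Let $h(p)=(sk)^{-1}\sum_ip_i(x_i-c)\tilde z_i$. The terms from $\mathcal A$ equal their counterparts in $\tilde g$, so
$$
\begin{aligned}
h(p)-\tilde g={}&-\frac1n\sum_{i\le r}x_i\tilde z_i+\frac{(x_r-c)\tilde z_r}{sk}+\sum_{\mathcal H}\Big(\frac{p_i}{sk}-\frac1n\Big)x_i\tilde z_i\\
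&-\frac c{sk}\sum_{\mathcal H}p_i\tilde z_i-\frac cn\sum_{\mathcal C}\tilde z_i+\frac m{2sk}\sum_{\mathcal B}(x_i-c)\tilde z_i .
\end{aligned}
$$
Each of the six terms is $O(\eta)$:

- The first is bounded by (A.2).
- The second uses $|x_r-c|\le\sqrt k\,\tau\le\sqrt k\,s$.
- The third is bounded by (c).
- The fourth and fifth are $O(c\lambda)=O(\eta)$, by (A.7) and $|\mathcal C|\le16\lambda n$.
- The sixth vanishes unless $c=c_0$. In that case it is $O(\delta/s)=O(\eta)$, by (A.5) and (A.8).

**Step 7: Rounding.** Multiply the light coordinates by a common factor so that they sum to $k-1-T$. By (A.6) and (A.7), the factor is $1+O(\lambda)$, so they remain in $[0,1]$. Before this change,
$$
\frac1{sk}\sum_{\mathcal L}p_i|x_i-c|\le\frac1n\sum_{\mathcal L}|x_i|+O(\eta)=O(\sqrt v).
$$
Thus $h$ moves by $O(\lambda\sqrt v)=O(\eta)$. The second moment about $c$ moves by $O(\lambda)\tau^2$.

Apply Lemma 4 to the light coordinates with $y_i=(x_i-c)^2$. The second moment is unchanged. The expected squared change in $h$ is $O(k\tau^2/(sk)^2)=O(1/k)$, and we fix an outcome that meets this bound.

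If two fractional coordinates remain, round one up and the other down. Light indices have $|x_i-c|\le2H$. By (A.8), this changes $h$ by $O(H/(vk))=O(k^{-1/2})$. It changes the second moment by at most $4H^2/k\le4\lambda v^2=O(\lambda)\tau^2$.

We now have a size-$k$ subset $S$. Writing $h(\mathbf 1_S)=(h_1,h_2)$,
$$
h_1=g_F+O(\eta),\qquad h_2=O(\eta),\qquad \tau_S:=\Big(\frac1k\sum_S(x_i-c)^2\Big)^{1/2}=\tau(1+O(\lambda)).
$$
Since $\bar x_S-c=sh_2$, we have $|\operatorname{sd}_S(x)-\tau_S|\le s|h_2|$. Equation (A.8) then gives $\operatorname{sd}_S(x)+e=s(1+O(\lambda))$. Also $\operatorname{Cov}_S(x,z)=s(h_1-h_2\bar z_S)$. Hence
$$
g_S=(1+O(\lambda))\,(g_F+O(\eta)).
$$
Finally, $\lambda\|g_F\|=O(\eta)$ by (A.2). □

### A.4 THE SAMPLING LOWER BOUND

**Lemma 6.** *If $G\ge5$ and $0<\varepsilon\le1/n$, then $W\ge G^2\beta^2/28900$.*

*Proof.* Take $q_i=\frac i{8n}+\frac78\mathbf 1\{i>n/2\}$. Since $n\ge3$, we have $\mu_F\in[1/2,2/3]$, $|q_i-\mu_F|\ge1/4$ and $\sigma_F\le1/2$. Thus $\|w_F\|_1\in[0.3,1]$.

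The rewards are pairwise at least $1/(8n)$ apart. Every subset therefore has $\sigma_S\ge1/(16n)$ and $\|w_S\|_2^2\ge1/(289k)$. The squared cosine between $w_S$ and $w_F$ is
$$
\frac{k\sigma_S^2}{n\sigma_F^2}\le1-\frac{\sum_{i\notin S}(q_i-\mu_F)^2}{n\sigma_F^2}\le1-\frac{1-\rho}4 .
$$

Let $\Pi$ be the orthogonal projection onto $w_F^\perp$, with columns $\Pi_i$. Put $z_i=(\operatorname{sign}(q_i-\mu_F),\ \frac G5\Pi_i)$. Then $g_F=(\|w_F\|_1,0)$, and the scores are admissible because $1+G^2/25\le0.09G^2$. Every subset has
$$
R(S)\ge\frac{G^2}{25}\|\Pi w_S\|^2\ge\frac{G^2}{25}\cdot\frac{1-\rho}{4\cdot289k}.\qquad\square
$$

### A.5 THE OUTLIER CONSTRUCTION

**Lemma 7.** *For $\rho_1,\kappa\in(0,1)$, there are $G_1$ and $m_1$ with the following property. If $\rho\ge\rho_1$, $n-k\ge m_1$, $G\ge G_1$ and $0<\varepsilon\le1/n$, then some admissible group with $d=1$ has*
$$
R(S)\ge(1-\kappa)^2(1-\sqrt\rho)^2\quad\text{for every }S .
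$$

*Proof.* Put
$$
u=1-\rho,\quad \alpha=\frac{\kappa u}{12},\quad A=(1+\alpha)^2\le4,\quad s_0=\frac{\kappa\rho_1}{384},\quad \Lambda=\frac{16}{s_0},\quad M=\Lambda\sqrt n .
$$
Here $o(1)$ denotes a quantity that tends to zero as $m_1\to\infty$, uniformly for fixed $\rho_1$ and $\kappa$. In particular, $1/n\le u/m_1=o(1)u$. We take $m_1$ large throughout.

**Construction.** Let $J=\lfloor(n-1)/2\rfloor$. Give $2J$ responses the values $y_i=\pm(1+\alpha j/J)$ for $1\le j\le J$. Give the remaining one or two responses $y_i=0$, and call one of them the outlier. Set $z_i=y_i$. Set $x_i=y_i$, except that the outlier has $x_i=M$. The rewards $q_i=(x_i+2)/(M+2)$ lie in $[0,1]$, and $e=(M+2)\varepsilon=o(1)$.

Write $v_U=\operatorname{sd}_U(y)^2\le A$. We have $\bar y_F=0$, $v_F\ge1-2/n$, and
$$
g_F=\frac{v_F}{\sqrt{v_F+\Lambda^2(1-1/n)}+e}\ \ge\ \frac{1-2/n}{\sqrt{A+\Lambda^2}+e}. \tag{A.9}
$$
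In particular, $1/(2\Lambda)\le g_F\le4/\Lambda$, so $G_1=4\Lambda$ ensures admissibility. Every subset satisfies $|\bar y_S|\le2(n-k)/k=2u/\rho$.

**Subsets without the outlier.** Here $g_S=v_S/(\sqrt{v_S}+e)$. If $\rho\ge7/8$, then $v_S\ge1-2/k-(2/7)^2\ge s_0^2$. Otherwise $\alpha\ge\kappa/96$, and the retained values are pairwise at least $\alpha/n$ apart. This gives
$$
v_S\ge\frac{\alpha^2(k^2-1)}{12n^2}\ge\frac{\alpha^2\rho^2}{16}\ge s_0^2 .
$$
In both cases $g_S\ge s_0/2\ge2g_F$, so $R(S)\ge1$.

**Subsets with the outlier.** Put $\omega=M\bar y_S/k$. Then $|\omega|\le2\Lambda u/(\rho^2\sqrt n)=o(1)u$, and
$$
\operatorname{Cov}_S(x,z)=v_S-\omega,\qquad \operatorname{sd}_S(x)^2=v_S-2\omega+\frac{\Lambda^2}\rho\Big(1-\frac1k\Big)=v_S+\frac{\Lambda^2}\rho+o(1)u .
$$
The function $v\mapsto v/(\sqrt{v+\Lambda^2/\rho}+e)$ is increasing. Using $v_S\le A$ and (A.9), we obtain
$$
\frac{g_S}{g_F}\le AQ_e+o(1)u,\qquad Q_e=\frac{\sqrt{A+\Lambda^2}+e}{\sqrt{A+\Lambda^2/\rho}+e}\le1 .
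$$

The identity $Q_0^2-\rho=Au/(A+\Lambda^2/\rho)$ gives $\sqrt\rho\le Q_0\le\sqrt\rho+2u/\Lambda^2$. Also $Q_e-Q_0\le e(1-Q_0)\le eu$ and $A\le1+\kappa u/4$. Therefore
$$
\frac{g_S}{g_F}\le\sqrt\rho+\Big(\frac\kappa4+\frac2{\Lambda^2}+o(1)\Big)u\le\sqrt\rho+\frac{\kappa u}2\le\sqrt\rho+\kappa(1-\sqrt\rho).
$$
Since $R(S)=(1-g_S/g_F)^2$, the claim follows. □

### A.6 THE BRIDGE CONSTRUCTION

**Lemma 8.** *There is an absolute $\rho_1\in(0,1/2)$ such that $W=\Omega(\min\{1,G^2\rho\})$ whenever $\rho\le\rho_1$, $k^2\ge n$, $G\ge50$ and $0<\varepsilon\le1/n$.*

*Proof.* All implied constants are absolute, and we take $\rho_1$ sufficiently small. The assumption $k^2\ge n$ gives $k\ge1/\rho$ and $n^{-1/2}\le\rho$.

**Rewards.** Let $J=\lceil\rho^{-1/2}\rceil$. For each integer $|j|<J$, create a *bridge level* of $\lfloor k/5\rfloor$ responses with $y_i=j/J$. Add one outlier with $y_i=0$, which belongs to no level. Split the remaining responses evenly between $y_i=1$ and $y_i=-1$, placing any leftover response in level $0$. Each level then has between $k/6$ and $k/4$ members, and the bridge has $O(\sqrt\rho\,n)$ members in total.

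Set $x_i=y_i$, except that the outlier has $x_i=M=20\sqrt n$. Put $q_i=(x_i+1)/(M+1)$. Then
$$
e\le21\rho,\qquad 0\le\bar x_F\le20\rho,\qquad 20\le\operatorname{sd}_F(x)+e\le21 .
$$

**Scores.** Let $\Gamma=\min\{G/50,\rho^{-1/2}\}\ge1$ and $z_i=(y_i,\Gamma\phi_i^+,\Gamma\phi_i^-,\Gamma\psi_i)$. Here $\phi_i^\pm=\mathbf 1\{1/4\le\pm y_i\le1/2\}$. The vector $\psi_i\in\mathbb R^{2J-1}$ is the standard basis vector of the response's level, and is zero off the bridge.

The reference gradient has the following components.

- Its first coordinate is $\operatorname{sd}_F(y)^2/(\operatorname{sd}_F(x)+e)\in[1/25,1/20]$.
- Its $\phi^+$ coordinate is positive and its $\phi^-$ coordinate is negative. Both have magnitude $\Theta(\Gamma J\rho)=\Theta(\Gamma\sqrt\rho)$.
- Its $\psi$ block has norm $O(\Gamma\rho\sqrt J)=O(\Gamma\rho^{3/4})$.

Thus $\|g_F\|\ge1/25$ and $\|g_F\|=O(1)$. Since $\|z_i\|\le2\Gamma\le G/25$, the scores are admissible. It remains to prove $\|g_S-g_F\|=\Omega(\Gamma\sqrt\rho)$ for every $S$. Note that $\Gamma\sqrt\rho\le1$.

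**Case 1: $S$ contains the outlier.** We have $|\operatorname{Cov}_S(x,y)|\le1+M/k\le21$ and $\operatorname{sd}_S(x)\ge M\sqrt{k-1}/k-1\ge10/\sqrt\rho$. The first coordinate of $g_S$ is $O(\sqrt\rho)$, so the error is at least $1/50$.

In the remaining cases, $S$ omits the outlier.

**Case 2: $\operatorname{sd}_S(x)>1/4$.** The first coordinate of $g_S$ is $\operatorname{sd}_S(x)^2/(\operatorname{sd}_S(x)+e)\ge1/8$. The error is at least $1/8-1/20$.

**Case 3: $|\bar x_S|\ge1/2$.** If $\bar x_S\ge1/2$, the $\phi^+$ coordinate of $g_S$ is nonpositive. If $\bar x_S\le-1/2$, its $\phi^-$ coordinate is nonnegative. Either way, the error is $\Omega(\Gamma\sqrt\rho)$.

**Case 4: $\operatorname{sd}_S(x)\le1/4$ and $|\bar x_S|<1/2$.** By Chebyshev's inequality, at most a quarter of $S$ lies at $\pm1$. Let $\pi_j$ be the fraction of $S$ in level $j$, and put $d_j=j/J-\bar x_S$. At most two levels have $|d_j|<1/J$, and together they hold at most half of $S$. Summing over the other levels and applying Cauchy–Schwarz,
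$$
\frac1{16}\le\Big(\sum\pi_j\Big)^2\le\Big(\sum\pi_j^2d_j^2\Big)\Big(\sum d_j^{-2}\Big)\le4J^2\sum\pi_j^2d_j^2 .
$$
The last step uses $2\sum_{l\ge1}l^{-2}\le4$.

The $j$th $\psi$ coordinate of $g_S$ is $\Gamma\pi_jd_j/(\operatorname{sd}_S(x)+e)$, and its denominator is at most $1/2$. The $\psi$ block therefore has norm at least $\Gamma/(4J)\ge\Gamma\sqrt\rho/8$. Subtracting the reference block leaves an error of at least $\Gamma\sqrt\rho/16$. □

### A.7 PROOFS OF THE MAIN THEOREMS

*Proof of Theorem 2.* Take $\rho_1$ from Lemma 8. Take $G_1$ and $m_1$ from Lemma 7 with this $\rho_1$ and $\kappa=1/2$. Set $G_0=\max\{50,G_1\}$ and $\Psi=(1-\rho)^2\min\{1,G^2\rho\}$.

For the upper bound, first suppose $G^2\rho\ge1$. Inequality (1) gives $W\le2(1-\rho)^2+450G^2\beta^2=O(\Phi)$. Otherwise $\rho<1/4$, and Proposition 5 gives $W=O(G^2/k+G^2\rho)=O(\Phi)$. Neither argument restricts $\varepsilon$.

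For the lower bound, Lemma 6 gives $W=\Omega(G^2\beta^2)$. It remains to show $W=\Omega(\Psi)$, for which there are four cases.

- If $\rho\le\rho_1$ and $k^2\ge n$, apply Lemma 8.
- If $\rho\le\rho_1$ and $k^2<n$, then $\Psi\le G^2/k\le2G^2\beta^2$, and Lemma 6 suffices.
- If $\rho>\rho_1$ and $n-k\ge m_1$, Lemma 7 gives $W\ge(1-\rho)^2/16$.
- If $\rho>\rho_1$ and $n-k<m_1$, then $\Psi\le m_1(1-\rho)/n\le m_1\beta^2$, and Lemma 6 suffices. □

*Proof of Theorem 3.* Appendix A.2 proves (1). In the stated limit $G\beta\to0$, so $\limsup W\le(1-\sqrt{\rho_0})^2$. For each $\kappa\in(0,1)$, Lemma 7 with $\rho_1=\rho_0/2$ eventually applies. Its scalar groups give $\liminf W\ge(1-\kappa)^2(1-\sqrt{\rho_0})^2$. Letting $\kappa\downarrow0$ completes the proof. □
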